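# Lower Bounds on the Number of Feasibility Checks for Variational Inequalities with Functional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switching mirror descent solves a variational inequality with a bounded monotone operator and convex functional constraints in $O(\varepsilon^{-2})$ iterations. It evaluates the operator only at $\varepsilon$-feasible points, and to ensure this it checks the constraints before every evaluation. We ask how many of these checks can be skipped. We prove that, in high dimension, a randomized method that evaluates a $\delta$-monotone operator $N$ times, always at $\varepsilon$-feasible points, needs
$$\Omega\big(\min\{\varepsilon^{-2},\ \varepsilon^{-2/3}+\varepsilon^{-6}N^{-2}+\delta\varepsilon^{-3}\}\big)$$
checks. This holds even if one check may test many points and compute exact projections. Hence, at the optimal number of operator evaluations, only a constant factor can be saved. For any fixed number of linear constraints, we attain the whole bound up to logarithmic factors by an algorithm that shifts its queries slightly uphill. A second algorithm treats arbitrary convex constraints and matches the bound in two regimes.

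**Keywords:** Variational inequality · Functional constraints · Productive steps · Lower complexity bound · $\delta$-monotone operator.

## Introduction

Variational inequalities (VIs) with functional constraints describe equilibria under shared restrictions, such as capacity or safety requirements. Often the operator may be evaluated only at nearly feasible points, while testing feasibility is expensive because the constraints are numerous.

The switching scheme of Polyak [11] (see also [9]) respects the first requirement. It makes a *productive* step with the operator when the current point is nearly feasible, and a *non-productive* step with a violated constraint otherwise. Alkousa, Stonyakin, Alashqar and Ablaev [1] analyzed seven versions of this scheme for bounded monotone and $\delta$-monotone operators, with $O(\varepsilon^{-2})$ iterations. They also made non-productive steps cheaper by stopping at the first violated constraint. Each productive step, however, is still preceded by a check of all constraints.

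The classical bound $\Omega(\varepsilon^{-2})$ [9] does not say whether these checks are needed. Neither do the recent lower bounds [15] for the primal methods of [16], which count operator calls. In convex minimization, most accesses to the constraints can be avoided. The method of [13] uses $O(\varepsilon^{-2})$ subgradients and $O(\varepsilon^{-1})$ projections, although it queries outside the feasible set. Moreover, $\widetilde O(\varepsilon^{-2})$ subgradients taken in $\widetilde O(\varepsilon^{-2/3})$ successive balls of radius $\varepsilon$ suffice [2], and one check certifies a whole ball. That number of balls is nearly optimal [4].

In this paper, we show that monotone operators behave differently. With $O(\varepsilon^{-2})$ operator calls, $\Omega(\varepsilon^{-2})$ checks are necessary. Fewer checks must be paid for with more calls, and we determine the price: a factor $K$ in calls saves at most a factor of order $K^2$ in checks. In particular, $\varepsilon^{-2/3}$ checks require $\varepsilon^{-8/3}$ calls. For $\delta$-monotone operators with $\delta$ of order $\varepsilon$, additional calls do not help at all. The term $\varepsilon^{-2/3}$ is the bound of [4] transferred to VIs. To our knowledge, the other two terms and the matching algorithms are new.

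Sect. 1 fixes the model, and Sect. 2 states the lower bound. Sect. 3 gives a matching algorithm for linear constraints. Sect. 4 treats arbitrary convex constraints, and Sect. 5 concludes. The proofs are in three appendices.

## 1 Fundamentals

We work in the Euclidean setup and rescale all constants to one. Let $Q$ be the unit ball of $\mathbb R^n$, and let $\Pr_C$ denote the projection onto $C$. Fix $0\le\delta\le\varepsilon\le1$ with $\varepsilon>0$. An operator $F:Q\to\mathbb R^n$ is *admissible* if it is continuous and
$$\|F(x)\|\le1,\qquad \langle F(x)-F(y),x-y\rangle\ge-\delta\qquad\forall x,y\in Q.$$
The monotone case is $\delta=0$. The constraints $g_1,\dots,g_m$ are convex and $1$-Lipschitz on $\mathbb R^n$. We put $g=\max_i g_i$ and $X=\{x\in Q:g(x)\le0\}$, and we assume $0\in X$.

**Definition 1.** A point $\widehat x\in Q$ is an *$\varepsilon$-solution* if $g(\widehat x)\le\varepsilon$ and $\langle F(x),\widehat x-x\rangle\le\varepsilon+\delta$ for all $x\in X$.

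In [1] the test point $x$ ranges over $Q$. Our lower bound asks for accuracy only when $X=Q$, so it covers both definitions. For $x\in X$, the proof of [1, Theorem 1] with the second stopping criterion needs no additional error term. That algorithm therefore finds an $\varepsilon$-solution in our sense in $O(\varepsilon^{-2})$ iterations.

A method makes calls of two kinds, with arbitrary computation between them. An *operator call* at $x\in Q$ returns $F(x)$. A *constraint call* returns either the values and subgradients of all $g_i$ at a point of $Q$, or $\Pr_X(v)$ for a chosen $v\in\mathbb R^n$.

**Definition 2.** A *check* is a maximal block of consecutive constraint calls. For $r>0$, a method is *$r$-productive* on a class of problems if, on each of them, it almost surely makes operator calls only at points with $g(x)\le r$.

We write $N$ for the number of operator calls, $S$ for the number of checks, and $T$ for the number of calls of both kinds. The algorithms of [1] are $\varepsilon$-productive and have $S\ge N$.

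**Example 1 (Hidden linear constraints).** Let $g_i(x)=\max\{0,\langle a_i,x\rangle-\tau_i\}$, where $\|a_i\|\le1$ and $\tau_i\ge0$. Such a constraint becomes known once it is found violated.

## 2 Lower Bound for VIs with Functional Constraints

**Theorem 1.** *Let a randomized method be $r$-productive on problems with one hidden linear constraint. Suppose that, for $g\equiv0$ and every admissible $F$, it stays within the budgets $N\ge1$, $S$, $T$ and returns an $\varepsilon$-solution with probability at least $1/2$. If $n$ exceeds a fixed polynomial in $1/\varepsilon$, $1/r$ and $T$, then*
$$S+1\ \ge\ c\,\min\Big\{\frac1{\varepsilon^2},\ \ \frac1{r^{2/3}}+\frac1{(N\varepsilon^2r)^2}+\frac{\delta}{\varepsilon r^2}\Big\},\tag{1}$$
*where $c>0$ is an absolute constant.*

*Proof.* See Appendix 1.

**Remark 1.** Let $r=\varepsilon$. If $N=O(\varepsilon^{-2})$, or if $\delta=\Theta(\varepsilon)$, then (1) gives $S=\Omega(\varepsilon^{-2})$. In both cases the number of checks in [1] is optimal up to a constant factor.

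**Remark 2.** A method whose operator calls lie in $S$ successive balls of radius $r$, centered in $Q$, becomes $r$-productive if it checks each center and stops at an infeasible one. So (1) applies to it. Thus the guarantee of [2] quoted above has no analogue for monotone operators.

## 3 A Matching Algorithm for Linear Constraints

### 3.1 The algorithm

Algorithm 1 makes about $K$ passes of about $\varepsilon^{-2}$ steps each. It uses the steps of the previous pass to forecast the current one, and it tests all forecast points in one check. A new check is needed only when the forecast fails.

A bounded monotone operator can change abruptly, so the algorithm has to make it predictable. Suppose $F^-=F(y^-)$, and we wish to move by a vector $e$. We query instead at $y^-+e+\eta F^-$, which is a small shift *uphill*. By $\delta$-monotonicity, the answer $F^+$ satisfies
$$\langle F^+-F^-,e\rangle\ge\frac\eta2\Big(\|F^+-F^-\|^2+\|F^-\|^2-\|F^+\|^2\Big)-\delta.\tag{2}$$
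This is a cocoercivity inequality, up to $\delta$ and a telescoping term. We combine it with Halpern's anchoring [6], analyzed through consecutive iterates as in [5], and with the dyadic decomposition of Rademacher and Menshov.

Let $\ell$ be the least positive integer with $b:=2^{\ell-1}\ge1000\ell^2/\varepsilon^2$, so that $\ell=O(\log(2/\varepsilon))$. The *dyadic intervals* are $\{1,\dots,b\}$, its halves, their halves, and so on down to single points. Let $D_{ij}$ be the number of dyadic intervals containing both $i$ and $j$.

---
**Algorithm 1.** Descent with uphill shifts and forecasts.

**Require:** an integer $K$. Set $\beta=1/K$, $P=2K\ell$ and $h_s=h_0(1+\beta)^s$, where $h_0$ is fixed by $H:=\sum_{s=0}^Ph_s=\varepsilon/(8\ell)$.

1. Set $C=(1-\varepsilon/4)Q$.
2. Set $c_0=0$ and $t_j=G_j^{-1}=0$ for $j=1,\dots,b$.
3. For $s=0,\dots,P$, perform (a)–(c) for $j=1,\dots,b$, and then (d).
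   - (a) Set $\xi=c_s-\sum_{i<j}D_{ij}G_i^s$ and $x_j^s=\Pr_C(\xi)$.
   - (b) If no point already found feasible lies within $r/2$ of $x_j^s$, check the forecasts
   $$\tilde x_k=\Pr\nolimits_C\Big(c_s-\sum_{i<j}D_{ik}G_i^s-(1+\beta)\sum_{j\le i<k}D_{ik}G_i^{s-1}\Big),\qquad k=j,\dots,b.$$
   - (c) Set $y_j^s=x_j^s+t_j$, $F_j^s=F(y_j^s)$ and $G_j^s=h_sF_j^s+(\xi-x_j^s)/\ell$. Add $2\ell h_{s+1}F_j^s$ to $t_j$.
   - (d) Set $c_{s+1}=(1-2\beta)c_s-\frac14\sum_jG_j^s$.
4. Check $\widehat x=\frac1{bH}\sum_{s,j}h_sx_j^s$ and return it.

Whenever a check finds a violated constraint, intersect $C$ with its half-space and go to step 2.

---

### 3.2 Analysis of Algorithm 1

**Theorem 2.** *Let $\varepsilon\le r\le1$ and $8\le K\le9/\varepsilon$. On problems with $m$ hidden linear constraints, Algorithm 1 is $r$-productive and returns an $\varepsilon$-solution $\widehat x\in X$, with*
$$N=O\Big((m+1)\frac{K\ell^3}{\varepsilon^2}\Big),\qquad S=O\Big((m+1)\Big(K\ell+\frac{\ell^6}{K^2r^2}+\frac{\ell^4\delta}{\varepsilon r^2}\Big)\Big).$$

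*Proof.* See Appendix 2.

**Remark 3.** Fix $m\ge1$, and let $N$ be at least a suitable multiple of $\ell^3/\varepsilon^2$. Take $K$ of order $\min\{r^{-2/3},N\varepsilon^2/\ell^3\}$. Then Theorem 2 matches (1) up to logarithmic factors, jointly in $N$, $r$ and $\delta$. For monotone operators and $r=\varepsilon$, the optimal trade-off is
$$SN^2=\widetilde\Theta(\varepsilon^{-6}).$$
It runs from $(N,S)=(\varepsilon^{-2},\varepsilon^{-2})$ to $(\varepsilon^{-8/3},\varepsilon^{-2/3})$, after which more calls bring no polynomial gain.

## 4 An Algorithm for Arbitrary Convex Constraints

For general constraints, the number of restarts of Algorithm 1 is not bounded by $m$. Algorithm 2 instead keeps a correction $y$ that stands in for the constraints between projections, as in ProxSkip [7]. Its outer step is an anchored inexact proximal step in the spirit of [12]. Each check is a single projection.

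---
**Algorithm 2.** Productive steps with a frozen correction.

**Require:** $K\ge1$. Set $\beta=Kr^2$, $b=\lceil(Kr/\varepsilon)^2\rceil$, $\alpha=1/16$ and $u=y=0$.

For each *stage* $\mu=1,\frac12,\frac14,\dots$ with $\mu\ge\varepsilon$, set $\sigma=\beta/\mu$ and $h=\sigma/b$. Repeat the following *phase* until the product of the factors $1+\alpha t\mu$ over the stage reaches $18$.

1. From $x_0=u$, compute $x_{i+1}=\Pr_Q\big(x_i-h(F(x_i)+y)\big)$. Stop at the first $k$ with $k=b$ or $\|x_k-u\|>r$.
2. Set $t=kh$, $\bar x=\frac1k\sum_{i=1}^kx_i$ and $z=\Pr_X(x_k+ty)$.
3. Replace $u$ by $\dfrac{u+\alpha(z-u)}{1+\alpha t\mu}$ and $y$ by $\dfrac{y+\alpha t(\bar x-z)/\sigma^2}{1+\alpha t\mu}$.

Return the average $\widehat x$ of the points $z$ of the last stage, with weights $t$.

---

**Theorem 3.** *Let $\varepsilon\le r$, $K\delta\le\varepsilon$ and $Kr^2\le\varepsilon/6000$. For arbitrary constraints as in Sect. 1, Algorithm 2 is $r$-productive and returns an $O(\varepsilon)$-solution $\widehat x\in X$, with*
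$$N=O\Big(\frac K{\varepsilon^2}\log\frac1\varepsilon\Big),\qquad S=O\Big(\frac1{Kr^2}\log\frac1\varepsilon\Big).$$

*Proof.* See Appendix 3.

**Remark 4.** The choices $K=1$ and $K=\varepsilon/\delta$, when allowed, match the second and third terms of the sum in (1) up to logarithms. In particular, the counts of [13] extend to VIs, up to logarithms, with a tolerance $r$ of order $\sqrt\varepsilon$. By Theorem 1, no polynomially smaller tolerance suffices.

## 5 Conclusion

We proved that switching mirror descent cannot skip more than a constant factor of its feasibility checks without giving up either productive queries or the optimal number of operator calls. For a fixed number of hidden linear constraints, we determined the entire trade-off up to logarithms, including its dependence on $\delta$ and on the tolerance $r\ge\varepsilon$.

The results concern the Euclidean setup in high dimension. For arbitrary convex constraints, with $\delta=0$ and $N\gg\varepsilon^{-2}$, a gap remains: the lower bound on $S$ decays as $N^{-2}$, while Algorithm 2 gives $N^{-1}$.

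## Appendix 1: The Proof of Theorem 1

When $g\equiv0$, a point is called *tested* if the constraints were evaluated at it or a projection returned it.

**Lemma 1.** *For $g\equiv0$, almost surely every operator call lies within $r$ of the convex hull of $0$ and the points tested earlier.*

*Proof.* Suppose a call $x$ is farther than $r$ from this hull $Y$. By separation, there are rational $a$ and $\tau$ with $\|a\|\le1$ and
$$\max_{y\in Y}\langle a,y\rangle<\tau<\langle a,x\rangle-r.$$
With the same random seed, the run on the hidden constraint $(a,\tau)$ receives the same answers up to this call. It therefore calls $F$ at a point with $g(x)>r$. This has probability zero for each of the countably many pairs $(a,\tau)$. ∎

### The hard operator

We start from the shift structure familiar from fixed-point lower bounds [10], add the offsets of [8], and hide the coordinates by a random frame as in [14]. The additional ingredient is a cap on each coordinate of the answer. With the cap, the number of new directions in an answer is limited by the height of the query in the recently found directions.

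Let $M$ be even and let $1\le k\le M/2$ be an integer. Put
$$\gamma=\frac1{3\sqrt M},\quad\theta=\frac\gamma{4M},\quad\kappa=\min\Big\{\frac\theta6,\frac r{2\sqrt M}\Big\},\quad\mathcal P=\Big\{p\in[0,\tfrac1k]^M:\sum_ip_i=1\Big\}.$$
For $w\in\mathbb R^M$, let $p(w)\in\mathcal P$ solve
$$\langle\pi,p'-p\rangle\ge0\quad\forall p'\in\mathcal P,\qquad\text{where }\ \pi_i=w_i+i\theta-\gamma\sum_{l>i}p_l.$$
If $\sum_id_i=0$, then $-\sum_id_i\sum_{l>i}d_l=\frac12\|d\|^2$. So this VI is strongly monotone on $\mathcal P$ and has a unique solution. Adding the inequalities for two inputs gives
$$-\langle p(w)-p(w'),w-w'\rangle\ge\frac\gamma2\|p(w)-p(w')\|^2.\tag{3}$$
Hence $-p$ is monotone and continuous. Moving mass from coordinate $i$ to coordinate $l$ shows that
$$p_i>0,\quad p_l<1/k\quad\Longrightarrow\quad\pi_i\le\pi_l.\tag{4}$$
Define $\bar w$ by $\bar w_i=3\gamma$ for $i\le M/2$ and $\bar w_i=\gamma$ otherwise. Then $\|\bar w\|<1$.

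**Lemma 2.**

*(i) Suppose $|w_i|\le\theta/3$ for all $i>j$, and the last index $e$ in the support of $p=p(w)$ exceeds $j$. Then $e\le j+k$, and $w_l>\gamma(e-j-1)/k$ for every $l\le j$ with $p_l<1/k$.*

*(ii) If $w$ and $w'$ agree on a set containing the supports of $p(w)$ and $p(w')$, then $p(w)=p(w')$.*

*(iii) If $\|w-\bar w\|\le\kappa$, then $p(w)$ is supported in $(M/2,M]$.*

*Proof.* (i) For $l<e$ with $p_l<1/k$, (4) gives
$$\gamma\sum_{i>l}p_i\le w_l-w_e-(e-l)\theta\le w_l-2\theta/3.$$
For $j<l<e$ the right side is negative, so $p_l=1/k$ for all these $l$. Both claims follow.

(ii) The left side of (3) vanishes.

(iii) If $p_i>0$ for some $i\le M/2$, then $p_l<1/k$ for some $l>M/2$. But $\pi_i\ge2\gamma-\kappa>\frac54\gamma+\kappa\ge\pi_l$, contrary to (4). ∎

For $\varphi:\mathbb R^M\to\mathcal P$ and an $n\times M$ matrix $U$ with orthonormal columns $u_i$, set
$$F_U(x)=-\frac{5\varepsilon}\gamma\,U\varphi(U^\top x),\qquad E=\Big\lfloor\frac1{225\varepsilon^2}\Big\rfloor.$$
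Since $\|p\|^2\le1/k$ on $\mathcal P$, we have $\|F_U\|\le1$ whenever $M\le Ek$.

Let $w_{\le j}$ be $w$ with the coordinates after $j$ set to zero, and let $w_{>j}=w-w_{\le j}$. We say that $\varphi$ has *speed* $(a,q)$ if the conditions
$$j\ge j_0+a,\qquad\|w_{>j_0}\|\le\tfrac32r,\qquad|w_i|\le\kappa\ \text{ for }i>j\tag{5}$$
imply that $\varphi(w)$ is supported in $[1,j+q]$ and equals $\varphi(w_{\le j+q})$.

**Lemma 3.** *Suppose all $F_U$ are admissible, $\varphi$ has speed $(a,q)$, and $\varphi(\bar w)$ is supported in $(M/2,M]$. If $n>M+2(T+1)M/\kappa^2$, then $(S+1)a+Nq>M/2$.*

*Proof.* Assume the opposite, and draw $U$ uniformly. We simulate the method with $g\equiv0$ and a counter $j$, initially zero. At the start of each block of operator calls, record $j_0=j$ and increase $j$ by $a$. Answer an operator call $x$ with
$$-\frac{5\varepsilon}\gamma\,U\big[\varphi\big((U^\top x)_{\le j+q}\big)\big]_{\le j+q},$$
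and then increase $j$ by $q$. Stop the simulation if it would exceed a budget. There are at most $S+1$ blocks, so always $j\le M/2$.

The history depends only on the seed and on $u_1,\dots,u_j$. Given these, each later column is uniform on the unit sphere of their orthogonal complement. So a point $x\in Q$ produced at counter value $j$ has $\mathbb E\langle u_i,x\rangle^2\le1/(n-M)$ for $i>j$. By Markov's inequality and a union bound, the following event has probability greater than $1/2$: every called, tested or returned point satisfies $|\langle u_i,x\rangle|\le\kappa$ for all $i$ beyond the counter at that time.

On this event, the true run on $F_U$ almost surely coincides with the simulation. Indeed, suppose they agree up to an operator call $x$. Every point $x'$ tested earlier has $\|(U^\top x')_{>j_0}\|\le\kappa\sqrt M\le r/2$. By Lemma 1, $w=U^\top x$ satisfies (5), so the two answers agree.

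Consequently, the output satisfies
$$\langle F_U(U\bar w),\widehat x-U\bar w\rangle=\frac{5\varepsilon}\gamma\langle\varphi(\bar w),\bar w-U^\top\widehat x\rangle\ge\frac{5\varepsilon}\gamma(\gamma-\kappa)>\varepsilon+\delta.$$
Thus the method fails with probability greater than $1/2$ for some $U$, a contradiction. ∎

### Proof of Theorem 1

Put $\bar S=S+1$. If $8\bar S>E$, then $\bar S>1/(1800\varepsilon^2)$ and we are done. Assume $8\bar S\le E$, which gives $E\ge1/(450\varepsilon^2)$. We bound $\bar S$ from below by each term of the sum in (1).

*The term with $N$.* Let $k$ be the least multiple of $8\bar S$ with $k\ge1/r$. Take $M=Ek$, $\varphi=p$ and $a=M/(4\bar S)\ge2k$.

Suppose (5) holds. Among the indices $j_0+1,\dots,j_0+a$, at least $a/2$ have $p_l<1/k$. One of these has $w_l\le\frac32r\sqrt{2/a}$. By Lemma 2(i), the last index $e$ of the support satisfies
$$e-j\le1+\frac{3rk}{2\gamma}\sqrt{\frac2a}=1+\frac92rk\sqrt{8\bar S}\le14rk\sqrt{\bar S}.$$
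Set $q=\lfloor14rk\sqrt{\bar S}\rfloor$. The vector $w_{\le j+q}$ also satisfies (5), so $p$ has speed $(a,q)$ by Lemma 2(ii). Since $\bar Sa=M/4$, Lemmas 2(iii) and 3 give $Nq>M/4$. Therefore
$$\bar S>\Big(\frac E{56Nr}\Big)^2.$$

*The term $r^{-2/3}$.* Take $k=1$, $M=2\bar S$ and $\varphi=p$. Suppose $54rM^{3/2}\le1$, that is, $\frac32r\le\theta/3$. Under (5), Lemma 2(i) applies with $j_0$ in place of $j$ and puts the support in $[1,j_0+1]$. By Lemma 2(ii), the speed is $(1,0)$, contrary to Lemma 3. Hence $\bar S>\frac12(54r)^{-2/3}$.

*The term with $\delta$.* Take $k=1$ and $M=2\bar S$, and suppose $360\varepsilon r^2M\le\delta$. Let $\Pi(w)$ be obtained from $w$ by subtracting $2r$ from the first coordinate that is at most $2r$, if there is one. Put
$$\varphi(w)=\mathbb E\,p(\Pi(w+\zeta)),$$
where $\zeta$ is uniform in the ball of radius $\kappa$. This map is continuous, being the convolution of a bounded function with an integrable kernel.

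For $d=p(\Pi(w))-p(\Pi(w'))$, inequality (3) gives
$$-\langle d,w-w'\rangle\ge\frac\gamma2\|d\|^2-4r\|d\|\ge-\frac{8r^2}\gamma.$$
Averaging over $\zeta$ preserves this bound. Since $40\varepsilon r^2/\gamma^2=360\varepsilon r^2M\le\delta$, every $F_U$ is admissible.

As $\delta\le\varepsilon$, we also have $2r<\gamma/3$. So $\Pi$ fixes $\bar w+\zeta$, and Lemma 2(iii) applies to $\varphi(\bar w)$.

Under (5), coordinate $j_0+1$ of $w+\zeta$ is at most $2r$. Thus $\Pi$ makes some coordinate $l\le j$ nonpositive, and it selects the same $l$ for $w_{\le j}+\zeta$. In both vectors, the coordinates after $j$ are at most $2\kappa\le\theta/3$ in absolute value. By Lemma 2(i), both supports lie in $[1,j]$. By Lemma 2(ii), the speed is $(1,0)$, contrary to Lemma 3. Hence $\bar S>\delta/(720\varepsilon r^2)$.

The three bounds together give (1). In each case, $M$ and $1/\kappa$ are polynomial in $1/\varepsilon$ and $1/r$. ∎

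## Appendix 2: The Proof of Theorem 2

Checked points lie in $C$, so each restart finds a new constraint, and there are at most $m$ restarts. Between restarts, the checks do not affect the iterates. It therefore suffices to analyze a complete run with a fixed set $C\supseteq(1-\varepsilon/4)X$. An interrupted run is an initial part of such a run.

The shifts used in the queries have norm at most $2\ell H=\varepsilon/4$, so $y_j^s\in Q$. Since $\tilde x_j=x_j^s$, step (b) ensures $g(y_j^s)\le r/2+\varepsilon/4\le r$. The method is thus $r$-productive.

By the minimality of $\ell$, we have $b\le2000\ell^2/\varepsilon^2$, which gives the bound on $N$. Moreover, $(1+\beta)^P\ge4^\ell\ge bK$ and $\beta H=(1+\beta)h_P-h_0$. With $W=bH$, it follows that
$$h_P\le\beta H,\qquad bh_0\le\beta^2,\qquad125\ell\le W\varepsilon\le250\ell.\tag{6}$$

For an array $\mathbf V=(V_1,\dots,V_b)$, write
$$V(I)=\sum_{i\in I}V_i,\quad\bar V=\sum_iV_i,\quad|\mathbf V|^2=\sum_{I\text{ dyadic}}\|V(I)\|^2,\quad(A\mathbf V)_j=\sum_{i\le j}D_{ij}V_i.$$
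With the usual inner product of arrays, we have
$$\|\bar V\|\le|\mathbf V|,\qquad\langle\mathbf V,A\mathbf V\rangle=\frac12|\mathbf V|^2+\frac\ell2\sum_j\|V_j\|^2,\qquad|\langle\mathbf V,A\mathbf G\rangle|\le2\ell|\mathbf V||\mathbf G|.\tag{7}$$
The identity follows from $|\mathbf V|^2=\sum_{i,j}D_{ij}\langle V_i,V_j\rangle$ and $D_{jj}=\ell$. For the last bound, group the pairs $i<j$ by the smallest dyadic interval containing them. If its left and right halves are $I^-$ and $I^+$, these pairs contribute $\langle V(I^+),G(I^-)\rangle$ times a number at most $\ell$. Now apply the Cauchy–Schwarz inequality to these terms and to the diagonal.

Steps (a) and (c) give
$$x_j^s=c_s-(A\mathbf G^s)_j+\ell h_sF_j^s,\tag{8}$$
and $G_j^s-h_sF_j^s$ lies in the normal cone of $C$ at $x_j^s$.

**Accuracy.** Let $z\in C$. By (7), (8) and Young's inequality,
$$h_s\sum_j\langle F_j^s,x_j^s-z\rangle\le\sum_j\langle G_j^s,x_j^s-z\rangle\le\langle\bar G^s,c_s-z\rangle-\frac12|\mathbf G^s|^2+\frac\ell2bh_s^2.\tag{9}$$
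Expand $\|c_{s+1}-z\|^2$, using $2\langle c_s,c_s-z\rangle\ge\|c_s\|^2-1$ and $\beta\le1/8$. This yields
$$\langle\bar G^s,c_s-z\rangle\le2\|c_s-z\|^2-2\|c_{s+1}-z\|^2-2\beta\|c_s\|^2+4\beta+\frac14|\mathbf G^s|^2.$$
Summing over $s$ and using (6), we obtain
$$\sum_{s,j}h_s\langle F_j^s,x_j^s-z\rangle+\sum_s\Big(\frac14|\mathbf G^s|^2+2\beta\|c_s\|^2\Big)\le2+4\beta(P+1)+\frac\ell2b\beta H^2\le13\ell.\tag{10}$$
For $x\in X$, take $z=(1-\varepsilon/4)x$. Then
$$\langle F_j^s,x_j^s-z\rangle\ge\langle F_j^s,y_j^s-x\rangle-\frac\varepsilon2\ge\langle F(x),x_j^s-x\rangle-\delta-\frac{3\varepsilon}4.$$
Since $13\ell/W\le\varepsilon/4$, dividing (10) by $W$ gives $\langle F(x),\widehat x-x\rangle\le\varepsilon+\delta$. The last check ensures $\widehat x\in X$.

Next take $z=\widehat x$, and let $\widehat y$ be the corresponding average of the $y_j^s$. Averaging $\delta$-monotonicity over all pairs of queries gives $\sum_{s,j}h_s\langle F_j^s,y_j^s-\widehat y\rangle\ge-W\delta/2$. The first sum in (10) is therefore at least $-W\varepsilon$, and
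$$\sum_s\big(|\mathbf G^s|^2+\beta\|c_s\|^2\big)=O(\ell).\tag{11}$$

**Forecast errors.** Put $\mathbf V^s=\mathbf G^s-(1+\beta)\mathbf G^{s-1}$. Inequality (9) with $s=0$ and $z=0$ gives $|\mathbf V^0|^2\le2bh_0+\ell bh_0^2\le3\beta^2$.

For $s\ge1$, let
$$d_s=c_s-c_{s-1},\qquad\Phi_s=\sum_j\|F_j^s\|^2,\qquad Z_s=\sum_j\|F_j^s-F_j^{s-1}\|^2,$$
and define $\Phi_0$ in the same way. Monotonicity of the normal cone and (2) with $\eta=2\ell h_s$ give
$$\sum_j\langle V_j^s,x_j^s-x_j^{s-1}\rangle\ge\ell h_s^2(Z_s+\Phi_{s-1}-\Phi_s)-bh_s\delta.$$
On the other hand, (8) gives
$$x_j^s-x_j^{s-1}=d_s-(A\mathbf V^s)_j-\beta(A\mathbf G^{s-1})_j+\ell\big(h_s(F_j^s-F_j^{s-1})+\beta h_{s-1}F_j^{s-1}\big).$$
By (7) and Young's inequality, the same sum is thus at most
$$\langle\bar V^s,d_s\rangle-\frac13|\mathbf V^s|^2+6\beta^2\ell^2|\mathbf G^{s-1}|^2+\ell h_s^2(Z_s+\beta^2b).$$
The terms with $Z_s$ cancel, which is the purpose of the uphill shift.

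Step (d) implies $d_{s+1}=(1-\beta)d_s-\frac14\bar V^s+2\beta^2c_{s-1}$. By convexity of the squared norm, with weights $1-\beta$ and $\beta$,
$$\langle\bar V^s,d_s\rangle\le2\|d_s\|^2-2\|d_{s+1}\|^2+\frac16|\mathbf V^s|^2+8\beta^3\|c_{s-1}\|^2.$$
Combining these estimates, we get
$$\begin{aligned}\frac16|\mathbf V^s|^2\le{}&2\|d_s\|^2-2\|d_{s+1}\|^2+8\beta^3\|c_{s-1}\|^2+6\beta^2\ell^2|\mathbf G^{s-1}|^2\\&+\ell h_s^2(\Phi_s-\Phi_{s-1}+\beta^2b)+bh_s\delta.\end{aligned}$$
Since $h_s$ increases and $0\le\Phi_s\le b$, summation by parts gives $\sum_sh_s^2(\Phi_s-\Phi_{s-1})\le bh_P^2$. Also $\|d_1\|\le|\mathbf V^0|$. With (6) and (11), we conclude that
$$\sum_{s=0}^P|\mathbf V^s|^2=O\Big(\frac{\ell^3}{K^2}+\frac{\ell\delta}\varepsilon\Big).\tag{12}$$

**Number of checks.** Suppose two consecutive checks of pass $s$ occur at indices $j<k$. The forecast $\tilde x_k$ made at $j$ was found feasible. Since projections are nonexpansive,
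$$\frac r2<\|x_k^s-\tilde x_k\|\le\Big\|\sum_{j\le i<k}D_{ik}V_i^s\Big\|.$$
The interval $[j,k-1]$ splits into at most $2\ell$ dyadic intervals. On each of them, $D_{ik}$ is constant and at most $\ell$. Hence
$$\frac{r^2}4\le2\ell^3\sum_{\text{dyadic }I\subseteq[j,k-1]}\|V^s(I)\|^2.$$
Different pairs of consecutive checks give disjoint intervals, so pass $s$ has at most $1+8\ell^3|\mathbf V^s|^2/r^2$ checks. Summing over $s$ with (12) proves the bound on $S$. ∎

## Appendix 3: The Proof of Theorem 3

The point $u$ stays in $X$, and each operator call is within $r$ of it. So the method is $r$-productive. The assumptions give $t\le\sigma\le1$ and $2h+\delta\le3r^2/\sigma$. In each stage, $\sum t=\Theta(1/\mu)$.

We equip pairs $w=(u,y)$ with the inner product whose norm is given by $\|w\|^2=\|u\|^2+\sigma^2\|y\|^2$. For one phase, put
$$d=\Big(u-z,\ \frac{t(z-\bar x)}{\sigma^2}\Big),\qquad\nu=y+\frac{x_k-z}t,\qquad\rho^2=\|u-z\|^2+\|x_k-z\|^2.$$
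Then the new pair is $w_+=(w-\alpha d)/(1+\alpha t\mu)$, and $\nu$ lies in the normal cone $N_X(z)$. The stopping rule gives $\|z-\bar x\|\le r+\rho$, and either $t=\sigma$ or $\|x_k-u\|>r$. Hence
$$\|d\|\le r+2\rho,\qquad\|d\|^2\le3\rho^2+\frac{2r^2t}\sigma,\qquad\rho^2\ge\frac{r^2}2\Big(1-\frac t\sigma\Big).\tag{13}$$

**One phase.** Let $c\in Q$ and $f\in f_0+N_Q(c)$, where $\|f_0\|\le1$ and $\langle F(x_i)-f_0,x_i-c\rangle\ge-\delta$ at all calls. Then
$$\langle F(x_i)-f,x_{i+1}-c\rangle\ge-\delta-2\|x_{i+1}-x_i\|.$$
The projection inequality therefore yields
$$h\langle f+y,x_{i+1}-c\rangle\le\tfrac12\|x_i-c\|^2-\tfrac12\|x_{i+1}-c\|^2+h(2h+\delta).$$
Sum over $i$, add the identity $t\langle\nu-y,z-c\rangle=\langle x_k-z,z-c\rangle$, and add $t\langle y-y',z-\bar x\rangle$ to both sides. For every $y'$, this gives
$$\langle d,w-(c,y')\rangle\ge\frac{\rho^2}2-\frac{3r^2t}\sigma+t\langle f+y',\bar x-c\rangle+t\langle\nu-y',z-c\rangle.\tag{14}$$

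**A monotone comparison operator.** We use the following facts from [3, Chapters 21 and 25].

- A monotone set has a maximal monotone extension with range in the closed convex hull of its range.
- A maximal monotone operator has everywhere defined resolvents. It has full domain if its range is bounded, and it has a zero if its domain is bounded.
- If $B$ is maximal monotone with full domain, then $L^*BL$ and $B+B'$ are maximal monotone for every linear $L$ and maximal monotone $B'$.

Number all calls of the run by $i$. Append $\sqrt{\delta/2}\,e_i$ to the $i$th point and to its value, where the $e_i$ are new orthonormal vectors. The resulting set is monotone. Extend it, restrict the extension to $\mathbb R^n$, and drop the new components. We obtain a maximal monotone operator $B$ with full domain, such that every $f_0\in B(c)$ satisfies the hypotheses of (14).

The operator
$$\mathcal A(c,y')=\big\{\big(f+y',(z'-c)/\sigma^2\big):\ f\in B(c)+N_Q(c),\ z'\in X,\ y'\in N_X(z')\big\}$$
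is maximal monotone for our inner product, being a product of maximal monotone operators plus a skew linear map. A solution of $0\in B(c)+N_X(c)$ gives a zero $w^*$ of $\mathcal A$ with $\|w^*\|\le\sqrt2$.

**A slow reference sequence.** Start from $w'=0$ and $z'=0$. In each phase, using the value $t$ produced by the algorithm, define
$$w'_+=w'-\alpha tv_+,\qquad v_+=a_++\mu w'_+,\qquad a_+\in\mathcal A(w'_+).$$
Monotonicity between consecutive points, and with respect to $w^*$, gives
$$(1+\alpha t\mu)\|v_+\|\le\|v\|,\qquad\|w'\|\le\|v\|/\mu+3.$$
Initially $\|v\|\le1$. If a stage starts with $\|v\|\le18\mu$, it ends with $\|v\|\le\mu$, $\|w'\|\le4$ and $\|a\|\le5\mu$. Doubling $\sigma$ at most doubles $\|w'\|$ and does not increase $\|a\|$. So the next stage also starts with $\|v\|\le18\mu$, for its own $\mu$.

Thus $\|w'\|\le21$ and $\|a\|\le39\mu$ throughout. Write $w'_+=(c,y')$ and $\kappa=1/150$. Since $39\beta\le\kappa r$, the numbers $t\|a_+\|$, $\|z'-c\|$ and $\|w'_+-w'\|$ are all at most $\kappa r$.

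**Number of checks.** Apply (14) at $w'_+$. Use $\langle\nu-y',z-z'\rangle\ge0$, together with $\|\bar x-u\|\le r+2\rho$ and $t\|\nu-y\|\le\rho$. This gives
$$\langle d-ta_+,w-w'_+\rangle\ge\frac{\rho^2}2-\frac{3r^2t}\sigma-\kappa r(r+3\rho).$$
Let $e=w-w'$. Since $\|d-ta_+\|\le2r+2\rho$,
$$\langle d-ta_+,e\rangle\ge\frac{\rho^2}2-\frac{3r^2t}\sigma-\kappa r(3r+5\rho)\ge\frac{3\rho^2}8-\frac{3r^2t}\sigma-4\kappa r^2.$$
Square the identity $(1+\alpha t\mu)e_+=e-\alpha(d-ta_+)$ and use (13):
$$\begin{aligned}(1+\alpha t\mu)^2\|e_+\|^2&\le\|e\|^2-\alpha\Big(\frac{3\rho^2}8-\frac{7r^2t}\sigma-9\kappa r^2\Big)\\&\le\|e\|^2-\frac{r^2}{128}+\frac{r^2t}{2\sigma}.\end{aligned}\tag{15}$$
Over a stage, $\sum t/\sigma=O(1/\beta)$. So a stage divides $\|e\|^2$ by at least $18^2$ and adds $O(r^2/\beta)$. The change of norm then multiplies it by at most $4$. Hence $\|e\|^2=O(r^2/\beta)=O(1/K)$ at the start of every stage.

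Summing (15) now shows that each stage has $O(1/\beta)$ phases. There are $O(\log(1/\varepsilon))$ stages, and each phase makes at most $b$ operator calls. This proves the bounds on $S$ and $N$.

**Accuracy.** For $c\in X$, use (14) with $f=F(c)$ and $y'=-F(c)$. Put $w^c=(c,y')$, so that $\|w^c\|^2\le2$. By convexity,
$$\|w_+-w^c\|^2\le\|w-\alpha d-w^c\|^2+2\alpha t\mu.$$
With (13) and $\langle\nu,z-c\rangle\ge0$, we obtain
$$t\langle F(c),z-c\rangle\le8\big(\|w-w^c\|^2-\|w_+-w^c\|^2\big)+t\Big(\mu+\frac{4r^2}\sigma\Big).$$
In the last stage, $r^2/\sigma=\mu/K\le\mu<2\varepsilon$, and at its start $\|w\|\le\|w'\|+\|e\|=O(1)$. Summing over this stage and dividing by $\sum t=\Theta(1/\varepsilon)$ gives $\langle F(c),\widehat x-c\rangle=O(\varepsilon)$. ∎
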